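# A SHORT PROOF OF EXISTENCE AND REGULARIZATION THEOREMS FOR QUASI-MIXED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence theorem of Su, Liu and Papageorgiou for coercive quasi-mixed equilibrium problems in reflexive Banach spaces. The data are a maximal monotone operator, concave-convex bifunctions vanishing on the diagonal, and closed convex constraint sets. These sets have a common point, lie in the interior of the domain of the operator, and vary Mosco-continuously relative to the bifunctions. First, we replace the operator by the convex hull of its Minty function, which is sequentially upper semicontinuous in the weak × strong sense. Second, the KKM lemma, applied with a known distance penalty, yields a solution, and a separating hyperplane yields its multiplier. Finally, we recover the solvability of the regularized problems and the weak subsequential convergence of bounded regularized solutions as the perturbations vanish.

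**Keywords.** Equilibrium problems; KKM lemma; Maximal monotone operator; Minty inequality; Regularization.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space, $X^*$ is its dual, and $C\subset X$ is nonempty, closed and convex. We are given a maximal monotone mapping $F:X\rightrightarrows X^*$, bifunctions $\Psi,\Phi:C\times C\to\mathbb R$, and a mapping $\mathscr K:C\rightrightarrows C$ with nonempty closed convex values. The quasi-mixed equilibrium problem asks for $x\in\mathscr K(x)$ and a multiplier $x^*\in F(x)$ such that

$$\langle x^*,y-x\rangle+\Psi(x,y)+\Phi(x,y)\ge0,\quad\forall y\in\mathscr K(x).\tag{1.1}$$

For $F=0$ and $\mathscr K\equiv C$, this is the equilibrium problem of Fan [1] and of Blum and Oettli [2].

In [3, Theorem 4.1], Su, Liu and Papageorgiou solved (1.1) under convexity, continuity and coercivity assumptions, and they based a regularization theory on this result. Their proof freezes the constraint and solves the frozen problem by a theorem of Sahu et al. [4]. It then studies the resulting solution map, using an estimate of Alber and Notik [5] and a Minty lemma proved by a partition of unity and a set-valued fixed point theorem. Kluge's fixed point theorem [6] completes the argument. Migórski, Khan and Zeng [7] also apply Kluge's theorem to a solution map, for a single-valued operator.

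The closest work in method is that of Kanzow and Steck [8, Theorem 4.4], who avoid the solution map by penalizing with the distance to $\mathscr K(x)$. They treat a single-valued bounded pseudomonotone operator, with $\Psi=\Phi=0$, on a weakly compact convex set invariant under $\mathscr K$. They solve the penalized problems by a variant of the Brezis–Nirenberg–Stampacchia theorem and pass to the limit by pseudomonotonicity. Bianchi, Kassay and Pini [9] developed penalization for Brezis pseudomonotone bifunctions under coercivity conditions. Our penalty and its semicontinuity properties are those of [8]. The theorem of [8] does not cover (1.1), where $F$ may be set-valued and unbounded on bounded sets. Ours, in turn, does not cover the nonmonotone operators allowed in [8].

Our simplification is to remove the operator from the compactness argument. We replace it by the convex hull $h(x,\cdot)$ of the Minty function $y\mapsto\inf_{y^*\in F(y)}\langle y^*,y-x\rangle$. Representing monotone operators by such saddle functions is an idea of Krauss [10], and the conjugate of $h(x,\cdot)$ is Fitzpatrick's function [11]. Visintin [12] used representative functions and a minimax theorem to solve monotone inclusions.

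The useful point here is that $h$ has exactly the semicontinuity that moving constraints require. The penalized problem then falls under the plain KKM lemma, and the passage to the limit is a single upper limit. The three existence and fixed point theorems used in [3] are replaced by one use of that lemma. The pseudomonotonicity arguments and the Brezis–Nirenberg–Stampacchia theorem of [8] are also unnecessary, and no sequence of multipliers has to be bounded.

Section 2 records two classical lemmas, and Section 3 establishes the properties of $h$. Section 4 proves the existence theorem, under assumptions weaker than those of [3]. Sections 5 and 6 treat the solvability and the convergence of the regularized problems.

## 2. Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $\mathscr D(F)=\{x:F(x)\ne\emptyset\}$. Only the sum

$$\Theta=\Psi+\Phi$$

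of the two bifunctions will matter.

**Definition 2.1.** A mapping $F:X\rightrightarrows X^*$ is *monotone* if $\langle w^*-x^*,w-x\rangle\ge0$ whenever $x^*\in F(x)$ and $w^*\in F(w)$. It is *maximal monotone* if, moreover, every pair $(x,x^*)$ satisfying this inequality for all $(w,w^*)$ in the graph of $F$ belongs to that graph.

**Definition 2.2.** The mapping $\mathscr K$ is *$M$-continuous relative to $\Theta$* if the following hold whenever $x_k\rightharpoonup x$ in $C$:

(M1) if $z_k\in\mathscr K(x_k)$ and $z_k\rightharpoonup z$, then $z\in\mathscr K(x)$;

(M2) for each $z\in\mathscr K(x)$ there are $z_k\in\mathscr K(x_k)$ with $z_k\to z$ and $\Theta(x_k,z_k)\to\Theta(x,z)$.

This is implied by $M$-continuity relative to $\Psi$ and $\Phi$ in the sense of [3, Definition 2.5]. There, the last convergence is required for $\Psi$ and $\Phi$ separately, with any weakly convergent sequence in the first argument.

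A concave upper semicontinuous (u.s.c.) function $g:C\to\mathbb R$ has a closed convex hypograph. By the Hahn–Banach theorem it is weakly u.s.c. and has a continuous affine majorant. Thus, for some constant $c$,

$$g(x)\le c(1+\|x\|),\quad\forall x\in C.\tag{2.1}$$

The next two lemmas are classical. We include their standard proofs for completeness.

**Lemma 2.1.** ([13, 14]) *A monotone mapping $F$ is bounded on a neighborhood of each $z\in\operatorname{int}\mathscr D(F)$.*

*Proof.* Let $z_k\to z$ and $z_k^*\in F(z_k)$. It suffices to bound $\{z_k^*\}$. For every small $e\in X$, pick $e^*\in F(z+e)$. Monotonicity gives

$$\langle z_k^*,e\rangle\le\|z_k^*\|\|z_k-z\|+\langle e^*,z+e-z_k\rangle .$$

Hence the functionals $z_k^*/(1+\|z_k^*\|\|z_k-z\|)$ are pointwise bounded. By the Banach–Steinhaus theorem their norms are at most some $L$, and $\|z_k^*\|\le2L$ once $L\|z_k-z\|\le1/2$. □

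**Lemma 2.2.** (KKM lemma, [15, 16]) *Let $G(y)\subset C$, $y\in C$, be sequentially weakly closed sets, one of which, $G(y_0)$, is bounded. If $\operatorname{conv}Y\subset\bigcup_{y\in Y}G(y)$ for every finite $Y\subset C$, then $\bigcap_{y\in C}G(y)\neq\emptyset$.*

*Proof.* Each $G(y)$ meets each polytope $\operatorname{conv}Y$ in a closed set. The finite-dimensional KKM theorem [15] therefore says that any finitely many of the $G(y)$ have a common point. The sets $G(y)\cap G(y_0)$ are weakly compact by the Eberlein–Šmulian theorem, so they all have a common point. □

## 3. A Convexified Minty Inequality

In this section we assume:

$(H_F)$ $F$ is maximal monotone and $C\subset\operatorname{int}\mathscr D(F)$.

For $x\in C$ and $y\in X$, define

$$h(x,y)=\inf\Big\{\sum_i\lambda_i\langle w_i^*,w_i-x\rangle:\ y=\sum_i\lambda_iw_i,\ \ w_i^*\in F(w_i)\Big\},\tag{3.1}$$

where the infimum runs over finite convex combinations and $\inf\emptyset=+\infty$. By monotonicity, each sum in (3.1) is at least $\langle x^*,y-x\rangle$ for every $x^*\in F(x)$. Using also combinations with a single term, we get

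$$h(x,y)\ge\langle x^*,y-x\rangle\ \ \ \forall x^*\in F(x),\qquad h(x,y)\le\langle y^*,y-x\rangle\ \ \ \forall y^*\in F(y).\tag{3.2}$$

In particular, $h$ is finite on $C\times C$ and $h(x,x)=0$. The function $h(x,\cdot)$ is convex, since a convex combination of admissible combinations is admissible.

**Lemma 3.1.** *Assume $(H_F)$. If $x_k\rightharpoonup x$ and $y_k\to y$ in $C$, then $\limsup_k h(x_k,y_k)\le h(x,y)$.*

*Proof.* Put $s_k=\|y_k-y\|^{1/2}+1/k$ and $u_k=y+(y_k-y)/s_k$. Then

$$s_k\to0,\qquad u_k\to y,\qquad y_k=(1-s_k)y+s_ku_k .$$

For large $k$ we have $s_k<1$, and Lemma 2.1 provides a bounded sequence $u_k^*\in F(u_k)$. Every combination admissible for $y$ in (3.1) gives

$$h(x_k,y_k)\le(1-s_k)\sum_i\lambda_i\langle w_i^*,w_i-x_k\rangle+s_k\langle u_k^*,u_k-x_k\rangle .$$

The right side tends to $\sum_i\lambda_i\langle w_i^*,w_i-x\rangle$. Now take the infimum over the combinations. □

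**Lemma 3.2.** *Assume $(H_F)$ and let $x\in C$. Let $A\subset X\times\mathbb R$ be a convex set containing $(x,0)$ such that $t\le h(x,y)$ for all $(y,t)\in A$. Then there is $x^*\in F(x)$ such that $t\le\langle x^*,y-x\rangle$ for all $(y,t)\in A$.*

*Proof.* By (3.2) and Lemma 2.1, $h(x,\cdot)$ is bounded above on a ball centered at $x$. Its epigraph $E$ is therefore a convex set with nonempty interior. This interior misses $A$, while $(x,0)\in A\cap E$. Separation gives $(x^*,\beta)\ne(0,0)$ with

$$\langle x^*,y-x\rangle\le\beta t\ \text{ on }E,\qquad\langle x^*,y-x\rangle\ge\beta t\ \text{ on }A .$$

Since $(x,1)\in E$, we have $\beta\ge0$. If $\beta=0$, then $\langle x^*,y-x\rangle\le0$ on the ball, which forces $x^*=0$. So we may take $\beta=1$.

For $w^*\in F(w)$, the point $(w,\langle w^*,w-x\rangle)$ lies in $E$ by (3.2). Hence $\langle w^*-x^*,w-x\rangle\ge0$, and maximality gives $x^*\in F(x)$. □

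**Remark 3.1.** Lemma 3.1 fails for the Minty function itself. In $X=C=\ell^2$, let $F$ be the subdifferential of $y\mapsto\sup_j|y_j|$, and let $e_k$ be the unit vectors. Take $x_k=-e_k\rightharpoonup0$ and $y_k=e_k/k\to0$. Then $F(y_k)=\{e_k\}$ and $\langle e_k,y_k-x_k\rangle\to1$, whereas the Minty function vanishes at $(0,0)$.

## 4. The Existence of Solutions

Besides $(H_F)$, we use the following assumptions.

$(H_\Theta)$ For all $x,y\in C$, we have $\Theta(x,x)=0$, the function $\Theta(x,\cdot)$ is convex, and $\Theta(\cdot,y)$ is sequentially weakly u.s.c.

$(H_{\mathscr K})$ $\mathscr K$ is $M$-continuous relative to $\Theta$.

$(H_{coer})$ There are $y_0\in\bigcap_{v\in C}\mathscr K(v)$ and $r>0$ such that, for each $x\in C$ with $\|x\|>r$, some $x^*\in F(x)$ satisfies $\langle x^*,y_0-x\rangle+\Theta(x,y_0)<0$.

**Theorem 4.1.** *Under $(H_F)$, $(H_\Theta)$, $(H_{\mathscr K})$ and $(H_{coer})$, problem (1.1) has a solution.*

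*Proof.* Put $d(x,y)=\operatorname{dist}(y,\mathscr K(x))$. This function is convex in $y$, and $d(x,y_0)=0$.

**Step 1.** As in [8, Lemma 4.3], if $x_k\rightharpoonup x$ in $C$, then

$$\limsup_k d(x_k,y)\le d(x,y),\qquad\liminf_k d(x_k,x_k)\ge d(x,x).\tag{4.1}$$

Indeed, (M2) gives $\limsup_k d(x_k,y)\le\|y-z\|$ for every $z\in\mathscr K(x)$, which proves the first inequality. For the second, let $p_k$ be a point of $\mathscr K(x_k)$ nearest to $x_k$. The sequence $\{p_k\}$ is bounded because $\|x_k-p_k\|\le\|x_k-y_0\|$. Pass to a subsequence that realizes the lower limit and along which $p_k\rightharpoonup p$. By (M1), $p\in\mathscr K(x)$, so $d(x,x)\le\|x-p\|\le\lim_k\|x_k-p_k\|$.

**Step 2.** For each $n\ge1$ there is $x_n\in C$ with $\|x_n\|\le r$ and

$$h(x_n,y)+\Theta(x_n,y)+n\,d(x_n,y)\ge n\,d(x_n,x_n),\quad\forall y\in C.\tag{4.2}$$

To see this, let

$$G(y)=\{x\in C:\ h(x,y)+\Theta(x,y)+n\,d(x,y)\ge n\,d(x,x)\},$$

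with the additional requirement $\|x\|\le r$ when $y=y_0$. These sets are sequentially weakly closed by Lemma 3.1, $(H_\Theta)$ and (4.1).

Let $Y\subset C$ be finite and $x\in\operatorname{conv}Y$. Pick $x^*\in F(x)$, chosen as in $(H_{coer})$ if $\|x\|>r$. The function

$$\varphi(y)=\langle x^*,y-x\rangle+\Theta(x,y)+n\,d(x,y)$$

is convex, so $\varphi(y)\ge\varphi(x)=n\,d(x,x)$ for some $y\in Y$. If this $y$ is $y_0$, then $\varphi(y_0)\ge0$, which forces $\|x\|\le r$. In either case (3.2) shows that $x\in G(y)$. Lemma 2.2 now gives $x_n$.

**Step 3.** Pass to a subsequence with $x_n\rightharpoonup x\in C$. We show that $x$ solves (1.1).

Taking $y=y_0$ in (4.2) gives

$$n\,d(x_n,x_n)\le h(x_n,y_0)+\Theta(x_n,y_0).$$

The right side is bounded above, by Lemma 3.1 and $(H_\Theta)$. Thus $d(x,x)=0$ by (4.1), that is, $x\in\mathscr K(x)$.

Given $z\in\mathscr K(x)$, take $z_n\in\mathscr K(x_n)$ as in (M2). Since $d(x_n,z_n)=0$, (4.2) gives $h(x_n,z_n)+\Theta(x_n,z_n)\ge0$. By Lemma 3.1,

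$$h(x,z)+\Theta(x,z)\ge0,\quad\forall z\in\mathscr K(x).$$

Lemma 3.2, applied to the convex set $A=\{(z,t):z\in\mathscr K(x),\ t\le-\Theta(x,z)\}$, gives $x^*\in F(x)$ satisfying (1.1). □

**Corollary 4.1.** ([3, Theorem 4.1]) *Assume $(H_F)$ and $(H_{\mathscr K})$. Let each of $\Psi$ and $\Phi$ vanish on the diagonal, be convex in the second variable, and be concave and u.s.c. in the first. Suppose that some $y_0\in\bigcap_{v\in C}\mathscr K(v)$ satisfies*

$$\frac{\langle x^*,y_0-x\rangle+\Psi(x,y_0)}{\|x-y_0\|}\to-\infty\quad\text{as }\|x-y_0\|\to\infty,\ \ x\in C,\ x^*\in F(x).$$

*Then (1.1) has a solution.*

*Proof.* Concave u.s.c. functions are weakly u.s.c., so $(H_\Theta)$ holds. The displayed limit, together with (2.1) for $g=\Phi(\cdot,y_0)$, gives $(H_{coer})$. □

**Remark 4.1.** In [3] it is also assumed that $\Phi$ is monotone and separately continuous, and that $\Psi(x,\cdot)$ is u.s.c. Corollary 4.1 shows that these additional assumptions can be dropped.

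## 5. Regularization

Let $F_n,\Psi_n,\Phi_n$ be perturbed data, and put $\Theta_n=\Psi_n+\Phi_n$. Given $\varepsilon_n>0$ and $\mathscr R:X\to X^*$, the regularized problem asks for $x_n\in\mathscr K(x_n)$ and $x_n^*\in F_n(x_n)$ with

$$\langle x_n^*+\varepsilon_n\mathscr R(x_n),y-x_n\rangle+\Theta_n(x_n,y)\ge0,\quad\forall y\in\mathscr K(x_n).\tag{5.1}$$

The following result contains [3, Theorem 5.1], and it is deduced from the existence theorem as in that paper.

**Theorem 5.1.** *Let $F_n$ satisfy $(H_F)$. Let $\Theta_n$ vanish on the diagonal, be convex in the second variable, and be concave and u.s.c. in the first. Let $\mathscr K$ be $M$-continuous relative to $\Theta_n$, with $\bigcap_{v\in C}\mathscr K(v)\ne\emptyset$. Suppose that $\mathscr R$ is maximal monotone, that $\|\mathscr R(x)\|\le a\|x\|+b$ for some constants $a,b$, and that $\langle\mathscr R(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. Then (5.1) has a solution.*

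*Proof.* In a reflexive space, the sum of two maximal monotone mappings is maximal monotone if the domain of one meets the interior of the domain of the other [17]. Hence $F_n+\varepsilon_n\mathscr R$ satisfies $(H_F)$.

Fix $y_0\in\bigcap_v\mathscr K(v)$ and $y_0^*\in F_n(y_0)$. For $x\in C$ and $x^*\in F_n(x)$ we have $\langle x^*,y_0-x\rangle\le\langle y_0^*,y_0-x\rangle$. With (2.1) and the growth bound on $\mathscr R$, this gives

$$\langle x^*+\varepsilon_n\mathscr R(x),y_0-x\rangle+\Theta_n(x,y_0)\le c_n(1+\|x\|)-\varepsilon_n\langle\mathscr R(x),x\rangle$$

for some constant $c_n$. The right side is negative for large $\|x\|$, so Theorem 4.1 applies. □

## 6. Convergence of Regularized Solutions

We assume that the following hold for some sequence $\eta_n\to0$ and all $x,y\in C$.

$(H_1)$ Each point of $F_n(x)$ is within distance $\eta_n(1+\|x\|)$ of a point of $F(x)$, and conversely.

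$(H_2)$ $|\Theta_n(x,y)-\Theta(x,y)|\le\eta_n(1+\|x\|)\|y-x\|$.

$(H_3)$ $\varepsilon_n\to0$, and $\mathscr R$ is bounded on bounded sets.

The assumptions of [3, Theorem 6.1] imply these, with $\eta_n$ a constant multiple of the sum $\alpha_n+\beta_n+\gamma_n$ of the error levels used there.

**Theorem 6.1.** *Assume $(H_F)$, $(H_{\mathscr K})$ and $(H_1)$–$(H_3)$, and let $\Theta$ vanish on the diagonal. Then every bounded sequence $\{x_n\}$ of solutions of (5.1) has a subsequence converging weakly to a solution of (1.1).*

*Proof.* Pass to a subsequence with $x_n\rightharpoonup x$. By (M1), $x\in\mathscr K(x)$. Use $(H_1)$ to replace $x_n^*$ by a nearby $w_n\in F(x_n)$. Then (5.1) gives

$$\langle w_n,y-x_n\rangle+\Theta(x_n,y)\ge-\delta_n\|y-x_n\|,\quad\forall y\in\mathscr K(x_n),\tag{6.1}$$

where $\delta_n=2\eta_n(1+\|x_n\|)+\varepsilon_n\|\mathscr R(x_n)\|\to0$. Let

$$A=\Big\{(z,t)\in C\times\mathbb R:\ t\le\liminf_n\langle w_n,z_n-x_n\rangle\ \text{ for some }z_n\to z\text{ in }C\Big\}.$$

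This set is convex because the lower limit is superadditive. By (6.1) and (M2), it contains $(z,-\Theta(x,z))$ for every $z\in\mathscr K(x)$, and in particular it contains $(x,0)$. By (3.2) and Lemma 3.1, $t\le h(x,z)$ on $A$. Lemma 3.2 gives $x^*\in F(x)$ satisfying (1.1). □

**Remark 6.1.** The statement of [3, Theorem 6.1] lists neither the vanishing of $\Theta$ on the diagonal nor an interiority condition, but its proof uses both. The interiority condition could also be read as referring to the $F_n$, as in [3, Theorem 5.1]. The conclusion holds under that reading too. It suffices that $F$ be maximal monotone and that $F_1$ be monotone with $C\subset\operatorname{int}\mathscr D(F_1)$. For this variant we use a condensed form of the argument in [3].

Inequality (6.1) and (M2) give $u_n\to x$ with $\liminf_n\langle w_n,u_n-x_n\rangle\ge0$. By $(H_1)$, choose $v_n\in F_1(x_n)$ with $\{v_n-w_n\}$ bounded. By Lemma 2.1, $F_1$ is nonempty-valued and bounded by some $L$ on a ball of radius $2\rho$ about $x$. For large $n$, monotonicity between $x_n$ and the points $u_n+e$ with $\|e\|\le\rho$ gives

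$$\rho\|v_n\|\le L(\rho+\|u_n-x_n\|)-\langle v_n,u_n-x_n\rangle .$$

The right side is bounded above, so $\{w_n\}$ is bounded. Along a subsequence, $w_n\rightharpoonup x^*$ and $\liminf_n\langle w_n,x-x_n\rangle\ge0$. For $u^*\in F(u)$, monotonicity now yields

$$\langle u^*-x^*,u-x\rangle\ge\limsup_n\langle w_n,x-x_n\rangle\ge0 .$$

Thus $x^*\in F(x)$, and the choice $u=x$ shows that $\langle w_n,x-x_n\rangle\to0$. Inserting the sequences from (M2) into (6.1) and passing to the limit gives (1.1).
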